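# Two Tight Lower Bounds for Approximate Nearest-Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleinberg's first algorithm for ε-approximate nearest neighbors among $n$ points of $\mathbf R^d$ has two strong guarantees. Its query procedure is deterministic and correct on every query, and it spends constant time on each neighbor that it reports. We determine what each guarantee costs.

- (i) Let $n\ge d^7$ and $1/n\le\varepsilon\le1/2$. On a real RAM without the floor function, with unrestricted storage, the optimal deterministic query time is $\Theta(d\log(1/\varepsilon)+\log n)$. If each query may fail with probability $\delta\le1/3$, the optimal time is
$$\Theta\left(\log n+d\log\left(2+\frac{\min\{d,\log(n/\delta)\}}{\varepsilon^2d}\right)\right).$$
In particular, when $d\ge\varepsilon^{-2}\log n$, allowing constant error saves a factor of $\Theta(\log(1/\varepsilon))$.
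- (ii) Let $\varepsilon$ be small and fixed. A pointer machine that reports $k$ approximate neighbors in time $O(k+\sqrt n)$ needs storage $n^{\Omega(1/\varepsilon^2)}$, already in dimension $O(\varepsilon^{-2}\log n)$. For randomized structures, the exponent is tight up to a constant factor.

## 1 Introduction

Let $P$ be a set of at most $n$ *sites* in $\mathbf R^d$. A site $p$ is an *ε-approximate nearest neighbor* of a query $q$ if $\|q-p\|\le(1+\varepsilon)\|q-p'\|$ for every site $p'$. Kleinberg [15] showed how to find such a site in time $O((d\log^2d)(d+\log n))$, for fixed $\varepsilon$. His algorithm makes a sequence of comparisons, whose outcomes he calls a *trace*, and then looks up an ordering of $P$ stored for that trace. Provided the pre-processing succeeds, this ordering is approximately correct for every query, so $k$ neighbors cost only $O(k)$ further steps. The price is a table with $O(n\log d)^{2d}$ entries. His second algorithm uses much less storage, but it may err on a query.

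Later work obtained polynomial storage for fixed $\varepsilon$ [13, 16]; see [4] for a survey. Ailon and Chazelle [1] reached randomized query time $O(d\log d+\varepsilon^{-3}\log^2n)$. Approximate Voronoi diagrams [12, 6] give query time $O(\log(n/\varepsilon))$ when $d$ is regarded as a constant.

Most known lower bounds count memory probes or communicated bits under a restriction on storage [8, 18, 3, 5]. The two closest to our work are in the communication setting. Liu [18] showed that a deterministic querier in the Hamming cube must send $\Omega(d)$ bits, unless the database sends a very long reply. Andoni, Indyk and Pătraşcu [3] proved a corresponding bound of $\Omega(\varepsilon^{-2}\log n)$ bits for randomized queriers, in a dimension that is itself larger than this quantity. Neither bound exceeds the time needed to read the query. The lower bounds of [6] concern subdivisions into boxes in fixed dimension. For the approximate problem with arbitrary arithmetic, we know of no published bound on query time beyond the elementary $\Omega(d+\log n)$.

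### Our Results

**Query Time.** Let $n\ge2$, $0<\varepsilon\le\frac12$ and $0\le\delta\le\frac13$. We write $\log$ for the binary logarithm, and put
$$\Lambda=\log n+d\log\left(2+\frac{\min\{d,\log(n/\delta)\}}{\varepsilon^2d}\right).$$
For $\delta=0$ the minimum equals $d$, and $\Lambda=\Theta(d\log(1/\varepsilon)+\log n)$. The constants hidden in all our bounds are absolute.

**Theorem 1.1** *Consider a real RAM without the floor function.*

*(a) For every $P$ there is a structure of size $2^{O(\Lambda)}$ that, given $q$ and $k$, reports an ε-approximate set of $k$ nearest neighbors in worst-case time $O(\Lambda+k)$, with error probability at most $\delta$. For $\delta=0$ it is deterministic.*

*(b) Suppose $n\ge d^7$ and $\varepsilon\ge1/n$. There is a set $P$ on which any algorithm that finds one ε-approximate nearest neighbor, with error probability at most $\delta$ on each query, takes worst-case time $\Omega(\Lambda)$. This holds for any amount of storage and pre-processing.*

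For example, take $n=d^7$ and $\varepsilon=d^{-1/4}$. Then queries with constant error take time $\Theta(d)$, while deterministic queries take time $\Theta(d\log d)$.

The deterministic structure only compares coordinates of $q$ with stored numbers. So in the range of part (b), a suitably built $k$-$d$ tree is within a constant factor of the fastest deterministic algorithm.

The proof also shows that exponentially many traces are unavoidable, even for much slower algorithms.

**Theorem 1.2** *There is an $\varepsilon_0>0$ such that, if $n\ge d^7$ and $1/n\le\varepsilon\le\varepsilon_0$, then for some $P$ every deterministic computation tree of depth at most $n^{1/6}$ that finds ε-approximate nearest neighbors has $(1/\varepsilon)^{\Omega(d)}$ leaves.*

**Constant Time per Neighbor.** Our second lower bound is in Chazelle's pointer-machine model [9], which we recall in Section 6.

**Theorem 1.3** *Fix a sufficiently small $\varepsilon>0$, let $n$ be sufficiently large, and put $k=\lceil\sqrt n\rceil$. There is a set $P$ in dimension $O(\varepsilon^{-2}\log n)$ with the following property. Any pointer structure that reports an ε-approximate set of $k$ nearest neighbors with probability $2/3$, visiting at most $(k\ln n)/5000$ nodes, has $n^{\Omega(1/\varepsilon^2)}$ nodes.*

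*Conversely, for all $d$ and $k$, storage $d\,n^{O(1/\varepsilon^2)}$ suffices for query time $O(k+d\varepsilon^{-2}\log n)$ with success probability $2/3$.*

The exponent $\Omega(1/\varepsilon^2)$ was known for a constant number of cell probes [3] and for hashing-based structures [5]. Goswami, Jacob and Pagh [11] proved related bounds for $k$ nearest neighbors in external memory, for Hamming space and $\ell_\infty$.

### Techniques and Basic Definitions

Our machine performs $+,-,\times,\div$, comparisons and memory accesses at unit cost. It may store arbitrary reals and draw uniform reals from $[0,1]$. It cannot convert a real into an integer, so addresses depend on the query only through comparisons. Kleinberg's first algorithm fits this model. The restriction matters: a floor instruction rounds a coordinate in one step, and we claim no time bound for machines that have one.

Once $P$ and all random choices are fixed, an algorithm of time $T$ unfolds into a *computation tree* of depth $O(T)$. Each internal node either defines a variable or branches three ways on the sign of one. A variable is a coordinate of $q$, a real constant, or the result of an arithmetic operation on two earlier variables. Leaves carry answers.

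An *ε-ordering for $q$* is a listing $s_1,s_2,\dots$ of $P$ such that $\|q-s_i\|\le(1+\varepsilon)\|q-s_j\|$ whenever $i<j$. One of the $j$ nearest sites has position at least $j$. Hence $\|q-s_j\|$ is at most $1+\varepsilon$ times the $j$th smallest distance. This condition, for all $j\le k$, is the definition in [15] of an *ε-approximate set of $k$ nearest neighbors*. Our algorithms therefore only need to reach a stored ε-ordering.

The deterministic algorithm uses grids at the relevant scales, as in [12]. A potential function makes the costs of $d$ and $\log n$ add rather than multiply. The randomized algorithm borrows the random rounding of Alon and Klartag [2], whose bounds for sketching inner products have a form similar to $\Lambda$.

The first lower bound combines the richness method of Miltersen et al. [19] with a corruption argument in the style of Razborov [21]. Real constants are handled by counting sign patterns, following Goldberg and Jerrum [10]. We use two kinds of instance. One encodes lopsided set disjointness, as in [3, 20], but packs $\Omega(\log m)$ bits into each coordinate for a large parameter $m$. The other hides the difficult queries in exponentially small caps. A randomized algorithm can ignore these caps, but an algorithm with very small error must rule them out.

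## 2 Some Lemmas on Boxes, Scales and Cells

A *box* is a product of $d$ intervals, which may be unbounded or single points. All cubes are closed and axis-parallel.

**Lemma 2.1** *For any $M$ cubes in $\mathbf R^d$, there is a tree of depth $O(d+\log M)$, comparing coordinates with constants, with the following property. If the box $X$ of a leaf meets one of the cubes $C$, then no side of $X$ is longer than the side of $C$.*

*Proof.* At a node with box $X$, let $u(C)$ be the number of sides of $X$ that are longer than the side of $C$. Give $C$ weight $2^{u(C)}$ if it meets $X$ and $u(C)\ge1$, and weight $0$ otherwise. Let $W$ be the total weight. If $W=0$, the node is a leaf.

Otherwise let $X_j$ be a longest side of $X$. It is longer than the side of every cube of positive weight. Place the weight of each cube $C$ on both endpoints of its $j$th interval $C_j$, for a total mass of $2W$. Three quartile points cut the line into at most three points and four open intervals, each open interval having mass at most $W/2$. With three comparisons we find the piece containing $q_j$.

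Let $I$ be the new $j$th side. No weight has increased. If $I$ misses $C_j$, the weight of $C$ vanishes. If $I\subseteq C_j$, that weight at least halves. In the remaining case, $I$ lies in one of the open intervals and contains an endpoint of $C_j$; such cubes have total weight at most $W/2$.

So the new total is at most $3W/4$. Initially $W\le2^dM$, and a positive $W$ is at least $2$. The depth bound follows. ■

Put $\gamma=\varepsilon/30$. Let $\mathcal R$ be the set of integer powers of two $\rho$ such that $\gamma\Delta\le\rho\le2\Delta/\gamma$ for some distance $\Delta>0$ between two sites. Then $|\mathcal R|=O(n^2\log(1/\varepsilon))$. Call a number $r\ge0$ *critical* if $r\le\rho<2r$ for some $\rho\in\mathcal R$.

**Lemma 2.2** *If $r$ is not critical, then every distance between sites is at most $\gamma r$ or greater than $r/\gamma$.*

*Proof.* Suppose $\gamma r<\Delta\le r/\gamma$. Then $r>0$, and the power of two in $[r,2r)$ lies between $\gamma\Delta$ and $2\Delta/\gamma$. ■

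For a finite set $Q\subset\mathbf R^d$, a *$t$-cell of $Q$* is the set of points of $Q$ that reach some one leaf of some computation tree of depth at most $t$.

**Lemma 2.3** *For $t\ge d$, the number of $t$-cells of $Q$ is at most $2^{O(t^2+t\log|Q|)}$.*

*Proof.* We use Warren's bound [22] in the form given in [10]: $s\ge t$ real polynomials of degree at most $D$ in $t$ variables realize at most $(8eDs/t)^t$ sign vectors in $\{-,0,+\}^s$.

The *shape* of a path records its operations, their operands and the outcomes of its tests, but not the values $c\in\mathbf R^t$ of its constants. There are $2^{O(t^2)}$ shapes.

Fix a shape and a point $q\in Q$. Each variable is formally a quotient of two polynomials in $c$ of degree at most $2^t$. The signs of these at most $2t$ polynomials determine whether a division by zero occurs and whether $q$ follows the path. Applying Warren's bound with $s=2t|Q|$ gives at most $(16e\,2^t|Q|)^t$ cells for each shape. ■

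## 3 The Deterministic Algorithm

This section proves Theorem 1.1(a) when $\log(n/\delta)\ge d$, which includes $\delta=0$. Write $r(q)$ for the distance from $q$ to its nearest site.

**Building the Data Structure.** For each $\rho\in\mathcal R$, take a grid of cubes of side $\gamma\rho/\sqrt d$, and keep the cubes that meet the ball of radius $\rho$ about some site. Build the tree of Lemma 2.1 for all these cubes. At a leaf with box $X$, store the following ordering.

- (i) If $r(q_0)$ is critical for some $q_0\in X$, sort the sites by distance from $q_0$.
- (ii) Otherwise, take a site $a$ nearest to some point of $X$, and sort the sites by distance from $a$.

**Processing a Query.** Descend to the leaf containing $q$ and read the first $k$ entries of its ordering.

**Complexity.** The cubes kept for one site and one $\rho$ lie in a ball of radius $2\rho$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so there are at most $(9/\gamma)^d$ such cubes. Thus $M\le n|\mathcal R|(9/\gamma)^d$, and the depth is $O(d\log(1/\varepsilon)+\log n)$. The storage is $n^{O(1)}(1/\varepsilon)^{O(d)}$.

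**Correctness.**

**Lemma 3.1** *The ordering stored at $X$ is an ε-ordering for every $q\in X$.*

*Proof.* In case (i), choose $\rho\in\mathcal R$ with $r(q_0)\le\rho<2r(q_0)$. A kept cube of diameter $\gamma\rho$ contains $q_0$, so $X$ has diameter at most $2\gamma r(q_0)$. Hence $\|q-p\|$ is within a factor $1\pm2\gamma$ of $\|q_0-p\|$ for every site $p$.

In case (ii), let $q\in X$, let $r=r(q)$, and let $a'$ be a site nearest to $q$. By Lemma 2.2, each site $p$ is of one of two kinds:

- $\|p-a'\|\le\gamma r$, and then $\|q-p\|\le(1+\gamma)r$;
- $\|p-a'\|>r/\gamma$, and then $\|q-p\|>3r$.

The sites of the first kind form the set $A(q)=\{p:\|q-p\|\le2r(q)\}$. This set is locally constant on $X$. For $r>0$ this follows from continuity, and for $r=0$ all sufficiently near points have $A=\{a'\}$. Since $X$ is connected, $A(q)$ is one fixed set $A$, and $a\in A$.

For $p\in A$ we have $\|p-a\|\le2\gamma r$ and $r\le\|q-p\|\le(1+\gamma)r$. For $p\notin A$ we have $\|p-a\|\ge r/(2\gamma)$, and so
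$$\big|\|q-p\|-\|p-a\|\big|\le\|q-a\|\le2r\le4\gamma\|p-a\|.$$
Thus $\|q-p\|$ is always within a factor $1\pm4\gamma$ of $\max\{r,\|p-a\|\}$, a quantity that is nondecreasing along the stored ordering.

Both cases now follow from $(1+4\gamma)/(1-4\gamma)\le1+\varepsilon$. ■

## 4 The Randomized Algorithm

Put $\lambda=\log(n/\delta)$, and suppose now that $\lambda<d$.

**Processing a Query.**

- (i) Use the tree of Section 3, built with parameter $\frac12$, to find a site $a$ with $R:=\|q-a\|\le\frac32r(q)$. Compute $x=q-a$ and $R^2$.
- (ii) By binary search on squared values, look for $\rho\in\mathcal R$ with $R\le\rho<2R$. If there is none, return the sites sorted by distance from $a$.
- (iii) Let $h=\gamma\rho/\sqrt\lambda$, a stored constant. Locate each $x_j/h$ between consecutive integers by doubling and bisection. Round it at random to one of them, $z_j$, independently and so that $\mathbf E z_j=x_j/h$.
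- (iv) Return the sites sorted by the score $\sigma(p)=\|p-a\|^2-2h\,z\cdot(p-a)$.

**Building the Data Structure.** The outcomes of the comparisons determine $a$, $\rho$ and $z$. We keep a trie indexed by these outcomes, with the required ordering at each leaf. No sorting is done at query time.

**Complexity.** Steps (i) and (ii) take time $O(d+\log n+\log(1/\varepsilon))$. This is $O(\Lambda)$, because $(2+1/(\varepsilon^2d))^d\ge\varepsilon^{-2}$. By concavity and $\|x\|_1\le\rho\sqrt d$, step (iii) takes time of order
$$\sum_j\log\left(2+\frac{|x_j|}h\right)\le d\log\left(2+\frac{\sqrt{\lambda/d}}\gamma\right)=O(\Lambda).$$
So the trie has depth $O(\Lambda)$, and the storage is $2^{O(\Lambda)}$.

**Correctness.** Suppose we stop in step (ii). By Lemma 2.2, every $\|q-p\|$ is within a factor $1\pm\gamma$ of $\max\{R,\|p-a\|\}$, so the ordering is correct.

Otherwise, Hoeffding's inequality gives, for each site $p$,
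$$\Pr\big[\,|(hz-x)\cdot(p-a)|>\gamma\rho\|p-a\|\,\big]\le2e^{-2\lambda}\le\delta/n.$$
Assume that none of these events occurs. We have $\rho\le3\|q-p\|$ and $\|p-a\|\le\frac52\|q-p\|$. Therefore
$$\big|R^2+\sigma(p)-\|q-p\|^2\big|\le2\gamma\rho\|p-a\|\le\tfrac\varepsilon2\|q-p\|^2.$$
Since $(1+\varepsilon/2)/(1-\varepsilon/2)\le(1+\varepsilon)^2$, sorting by $\sigma$ gives an ε-ordering. This completes the proof of Theorem 1.1(a). ■

## 5 The First Lower Bound

Throughout this section, $n$ and $m$ exceed sufficiently large absolute constants.

**Proposition 5.1** *Let $m,b,B$ be positive integers with*
$$m\le n^{1/20},\qquad B(b+1)+1\le d\le n^{1/7},\qquad \varepsilon\le\frac1{16m^2\sqrt B}.$$
*Suppose that one of the following holds, and define $\kappa$ accordingly.*

- *(I) $n^{0.8}\le m^b\le n^{0.85}$, and $\kappa=1/4$.*
- *(II) $b\ge4m^2\log n$, and $\kappa=m^{-b}$.*

*Then there is a set $P$ of at most $n$ sites with the following property. If a distribution on computation trees of depth at most $n^{1/6}$ finds an ε-approximate nearest neighbor with error at most $\kappa/64$ on each query, then one of its trees has at least $\frac12m^{bB/20}$ leaves.*

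**Building One Block.** A maximal $1/m$-separated subset of the unit ball of $\mathbf R^b$ has at least $m^b$ points, by comparing volumes. Lifting it to a hemisphere, we obtain a fixed set $\Sigma$ of exactly $m^b$ unit vectors in $\mathbf R^{b+1}$, at mutual distances at least $1/m$. Put
$$\eta=\frac1{4m^2},\qquad s=\big\lceil\sqrt{|\Sigma|}\,\big\rceil.$$

We choose a random set $U$ of unit vectors and a threshold $\theta$.

- In case (I), $U$ contains each point of $\Sigma$ independently with probability $\frac12$, and $\theta=1-\eta$.
- In case (II), $U$ consists of $\lfloor n^{0.85}\rfloor$ independent uniform unit vectors, and $\theta=2/m$.

Call $y\in\Sigma$ *free* if $y\cdot u\le\theta-\eta$ for all $u\in U$. Call it *captured* if $y\cdot u\ge\theta+\eta$ for some $u\in U$.

**Lemma 5.2** *(a) With probability at least $1-2/n$, at least a quarter of $\Sigma$ is free.*

*(b) Fix any ordering of $\Sigma$. With probability at least $1-\exp(-n^{0.35})$, every prefix of length $t\ge s$ contains at least $\kappa t$ captured points.*

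*Proof.* Consider case (I). Distinct points of $\Sigma$ have inner product at most $1-2\eta$. So the points of $U$ are captured and all others are free. By Hoeffding's inequality, (a) fails with probability at most $e^{-|\Sigma|/8}$, and (b) fails with probability at most
$$\sum_{t\ge s}e^{-t/8}\le9\exp(-n^{0.4}/8).$$

Consider case (II). For a fixed unit vector $y$ and a uniform unit vector $u$ in $\mathbf R^D$, we have $\Pr[y\cdot u\ge\tau]\le e^{-D\tau^2/2}$ [7]. Thus $\Pr[y\cdot u\ge1/m]\le n^{-2}$, and each $y$ fails to be free with probability at most $1/n$. Markov's inequality gives (a).

For (b), since $\kappa t\le1$, it suffices to capture one point of the prefix $Y$ of length $s$. Sudakov's inequality [17] states that a finite $\rho$-separated set $Y$ and a standard Gaussian vector $g$ satisfy $\mathbf E\max_{y\in Y}g\cdot y\ge c\rho\sqrt{\log|Y|}$, for an absolute $c>0$. Here $\rho=1/m$, $\log|Y|\ge\frac b2\log m$, and $\mathbf E\|g\|\le\sqrt{2b}$. Hence a uniform unit vector $u$ satisfies
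$$\mathbf E\max_{y\in Y}u\cdot y\ge\frac{c\sqrt{\log m}}{2m}\ge\frac4m.$$
The maximum never exceeds $1$, so it is at least $3/m\ge\theta+\eta$ with probability at least $1/m$. The probability that no point of $Y$ is captured is therefore at most $\exp(-\lfloor n^{0.85}\rfloor/m)\le\exp(-n^{0.35})$. ■

**Building the Instance.** Set aside $B$ disjoint blocks of $b+1$ coordinates and one further coordinate vector $e_0$. Draw independent copies $U_1,\dots,U_B$ of $U$. Let $F_j$ and $C_j$ be the free and captured points for $U_j$.

For each $u\in U_j$, create a site equal to $u$ on block $j$ and zero elsewhere. Add the *default site*
$$p_0=\big(1-\theta/\sqrt B\big)^{1/2}e_0.$$
There are at most $1+Bn^{0.85}\le n$ sites.

We identify $x=(x_1,\dots,x_B)\in\Sigma^B$ with the query $q$ that equals $x_j/(2\sqrt B)$ on block $j$ and is zero outside the blocks. The resulting query set $Q$ does not depend on the random choices. For a site $u$ of block $j$,
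$$\|q-u\|^2=\frac54-\frac{x_j\cdot u}{\sqrt B},\qquad\|q-p_0\|^2=\frac54-\frac\theta{\sqrt B}.$$
We have $\eta/\sqrt B\ge4\varepsilon$ and $1+\frac45\cdot4\varepsilon>(1+\varepsilon)^2$. This gives two facts.

- If every $x_j$ is free, then $p_0$ is the only correct answer.
- If some $x_j$ is captured, then $p_0$ is an incorrect answer.

**Fixing the Random Choices.** By a *cell* we now mean an $\lfloor n^{1/6}\rfloor$-cell of $Q$. Since $\log|Q|\le d\log n\le n^{1/6}$, Lemma 2.3 bounds the number of cells by $2^{O(n^{1/3})}$. This family accounts for all possible stored constants, so it does not depend on $P$.

For a cell $X$, an index $j$ and a point $y\in\Sigma$, define
$$w_{X,j}(y)=\big|\{x\in X:\ x_j=y,\ \ x_i\in F_i\text{ for all }i\ne j\}\big|.$$
Order $\Sigma$ by decreasing $w_{X,j}$, breaking ties by a fixed rule. This ordering is independent of $U_j$, so Lemma 5.2(b) applies to it. Moreover,
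$$2B/n+B\,2^{O(n^{1/3})}\exp(-n^{0.35})<1.$$
We can therefore fix $U_1,\dots,U_B$ so that $|F_j|\ge|\Sigma|/4$ for every $j$, and the conclusion of Lemma 5.2(b) holds for every pair $(X,j)$. In particular, each $C_j$ is nonempty.

**Large Cells Make Errors.** Let $\mu_0$ be the uniform distribution on $F=F_1\times\dots\times F_B$. Let $\mu_1$ be obtained by drawing from $\mu_0$, choosing $j$ uniformly, and replacing $x_j$ with a uniform point of $C_j$. Call a cell $X$ *large* if $|X\cap F|\ge|\Sigma|^{0.9B}$.

**Lemma 5.3** *Every large cell $X$ satisfies $\mu_1(X)\ge\frac\kappa{16}\mu_0(X)$.*

*Proof.* Let $x$ be uniform on $Z=X\cap F$. By subadditivity of entropy,
$$\sum_jH(x_j)\ge\log|Z|\ge0.9B\log|\Sigma|.$$
Each term is at most $\log|\Sigma|$, so at least $B/2$ indices have $H(x_j)\ge0.8\log|\Sigma|$.

Fix such an index $j$. Let $w_1\ge w_2\ge\cdots$ be the values of $w_{X,j}$ in the ordering above, followed by a zero. Let $\alpha$ be the probability that $x_j$ is not among the first $s$ points of this ordering. Then
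$$H(x_j)\le1+(1-\alpha)\log s+\alpha\log|\Sigma|\le2+\frac{1+\alpha}2\log|\Sigma|.$$
Since $\log|\Sigma|\ge40$, we get $\alpha\ge\frac12$. It follows that $\sum_{t>s}w_t\ge|Z|/2$.

Let $c_t$ be the number of captured points among the first $t$. Summation by parts gives
$$\sum_{y\in C_j}w_{X,j}(y)=\sum_tc_t(w_t-w_{t+1})\ge\kappa\sum_{t\ge s}t(w_t-w_{t+1})\ge\kappa\sum_{t>s}w_t\ge\frac{\kappa|Z|}2.$$
Finally,
$$\mu_1(X)=\frac1B\sum_j\frac{|F_j|}{|C_j|\,|F|}\sum_{y\in C_j}w_{X,j}(y)\ge\frac12\cdot\frac14\cdot\frac{\kappa|Z|}{2|F|}=\frac\kappa{16}\mu_0(X).\quad■$$

*Proof of Proposition 5.1.* By averaging, some tree has error probabilities $\delta_0,\delta_1$ under $\mu_0,\mu_1$ with $\delta_0+\delta_1\le\kappa/32$. Its leaves that answer $p_0$ have total $\mu_0$-measure $1-\delta_0$ and total $\mu_1$-measure at most $\delta_1$.

By Lemma 5.3, those with large cells have total $\mu_0$-measure at most $16\delta_1/\kappa$. The rest therefore have total $\mu_0$-measure at least $1-\delta_0-16\delta_1/\kappa\ge\frac12$. Each of them has measure at most
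$$\frac{|\Sigma|^{0.9B}}{(|\Sigma|/4)^B}\le|\Sigma|^{-B/20}.$$
So there are at least $\frac12|\Sigma|^{B/20}$ leaves. ■

**Choosing the Parameters.**

*Proof of Theorem 1.1(b).* We begin with two elementary bounds. When the query is a site, that site is the only correct answer. With $n$ sites, some tree thus has at least $2n/3$ leaves, and the time is $\Omega(\log n)$. Next take as sites the origin and the $d$ coordinate vectors. On the query $0$, each coordinate must be read with probability at least $1-2\delta\ge\frac13$. So the time is $\Omega(d)$.

Now put
$$\ell=\min\{d,\log(n/\delta)\},\qquad K=\frac{\ell}{\varepsilon^2d},\qquad m=\lfloor K^{1/40}\rfloor.$$
Since $K\le\varepsilon^{-2}\le n^2$, we have $m\le n^{1/20}$. The elementary bounds suffice if $m$ is bounded by an absolute constant or if $d\log m<10\log n$. Assume that neither holds. Then $n$ is also large, and $\Lambda=\Theta(d\log m)$.

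*Case 1: $\ell\le m^5\log n$.* Take $b=\lfloor0.85\log n/\log m\rfloor$. Condition (I) holds, and $\ell/m^6\le b\le d/4$. If $\delta>1/256$, run the algorithm six times independently and keep the nearest answer. This reduces the error below $1/256=\kappa/64$. It multiplies the time by only a constant, since the time is already $\Omega(d)$.

*Case 2: $\ell>m^5\log n$.* Take $b=\lfloor\ell/(4\log m)\rfloor$. Then $\ell/m\le b\le d/4$, so condition (II) holds. Also $\log(1/\delta)\ge\ell-\log n\ge\ell/2$ and $m^b\le2^{\ell/4}$. Hence $\delta\le m^{-b}/64=\kappa/64$.

In both cases take $B=\lfloor(d-1)/(b+1)\rfloor$, so that $d/6\le bB\le d$. Then
$$\varepsilon^2B\le\frac\ell{Kb}\le m^{-34}\le\frac1{256m^4},$$
and Proposition 5.1 applies. Some tree has depth greater than $n^{1/6}\ge d\log m$, or has at least $\frac12m^{d/120}$ leaves. Either way, its depth is $\Omega(d\log m)=\Omega(\Lambda)$. ■

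*Proof of Theorem 1.2.* Take $\delta=0$ above, so that $m=\lfloor\varepsilon^{-1/20}\rfloor$ and no repetition is needed. If $d\log m<10\log n$, any set of $n$ sites forces $n\ge m^{d/10}$ leaves. Otherwise the argument above gives $\frac12m^{d/120}$ leaves. ■

## 6 The Second Lower Bound

A *pointer structure* [9] is a directed graph of out-degree at most two, with a source node. Each node is labeled with at most one site and may hold other data. A query starts at the source and may follow a pointer from any node it has visited. It can report a site only after visiting a node with that label. For the lower bound, all other computation is free.

We follow Chazelle's method of counting small connected subgraphs. Each query must find many of its answers in one such subgraph, while no subgraph is useful to many queries.

**Building the Instance.** Put
$$\tau=6\varepsilon,\qquad d=\left\lfloor\frac{\ln n}{8\tau^2}\right\rfloor,\qquad\beta=\left\lfloor\frac d{2\ln n}\right\rfloor=\Theta(\varepsilon^{-2}).$$
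Sites and queries lie in $\{-1,1\}^d$. Call a query $q$ *rich* if at least $k=\lceil\sqrt n\rceil$ sites satisfy $p\cdot q\ge\tau d$.

**Lemma 6.1** *For small fixed $\varepsilon$ and large $n$, there are $n$ distinct sites such that at least $9/10$ of the queries are rich, and the sum $v$ of any $\beta$ distinct sites satisfies $\|v\|^2\le4\beta d$.*

*Proof.* Choose the sites independently and uniformly. They are distinct with probability $1-o(1)$.

By Stirling's formula, $\Pr[p\cdot q\ge\tau d]\ge e^{-2\tau^2d}\ge n^{-1/4}$ for large $n$. So each query is rich with probability $1-o(1)$. By Markov's inequality, at least $9/10$ of the queries are rich with probability $1-o(1)$.

Let $v$ be the sum of $\beta$ given sites, and let $g$ be a standard normal variable. The coordinates of $v$ are independent, and
$$\mathbf Ee^{v_i^2/(4\beta)}=\mathbf E\cosh^\beta\!\big(g/\sqrt{2\beta}\big)\le\mathbf Ee^{g^2/4}=\sqrt2.$$
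Hence $\Pr[\|v\|^2>4\beta d]\le(\sqrt2/e)^d\le e^{-0.65d}$. There are at most $n^\beta\le e^{d/2}$ sums, so a union bound finishes the proof. ■

*Proof of Theorem 1.3.* Use the sites of Lemma 6.1. We have $\|q-p\|^2=2d-2p\cdot q$ and $(1+\varepsilon)^2(1-\tau)\le1-\tau/2$. So every site in a correct answer to a rich query satisfies $p\cdot q\ge\tau d/2$.

Suppose that a fixed set of $\beta$ sites, with sum $v$, is contained in such an answer. Then $v\cdot q\ge\beta\tau d/2$. By Hoeffding's inequality and $\tau^2d\ge(\ln n)/9$, the fraction of queries for which this holds is at most
$$\exp\left(-\frac{(\beta\tau d/2)^2}{8\beta d}\right)=e^{-\beta\tau^2d/32}\le n^{-\beta/288}.\tag{1}$$

Fix all random choices so that at least half of all queries are rich and correctly answered. Let the structure have $S$ nodes.

For one such query, the visited nodes have a spanning tree of pointers, whose Euler tour has length at most $2(k\ln n)/5000$. Mark one node for each reported site. In order of first appearance on the tour, the marked nodes contain at least $k/(2\beta)$ disjoint groups of $\beta$ consecutive nodes. One group therefore lies on a segment of the tour of length at most $L=4\beta(\ln n)/5000$.

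The nodes of this segment form a subtree with at most $L+1$ nodes. The group is specified by the top node of the subtree ($S$ choices), its shape as a binary tree (at most $4^{L+1}$ choices), and a subset of its nodes (at most $2^{L+1}$ choices). Thus at most $S\,8^{L+1}\le8Sn^{\beta/600}$ sets of $\beta$ sites arise over all queries. By (1),
$$\tfrac12\le8S\,n^{\beta/600-\beta/288}.$$
So $S\ge n^{\beta/600}/16=n^{\Omega(1/\varepsilon^2)}$.

For the converse, apply a random linear map into dimension $O(\varepsilon^{-2}\log n)$. By the Johnson–Lindenstrauss lemma [14], it preserves the distances from a given query to all sites within a factor $1\pm\varepsilon/10$, with probability at least $9/10$. On the image, use Theorem 1.1(a) with parameters $\varepsilon/3$ and $\delta=1/10$. There $\Lambda=O(\varepsilon^{-2}\log n)$, which gives the stated time and storage. All the stored data can be kept in linked lists and binary trees, so this is a pointer structure. ■
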